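# Metric convexity of maximal monotone graphs characterizes UMD spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a real Banach space $X$ has the UMD property if and only if $X\times X^*$ admits an equivalent continuous quasi-norm in which the graph of every maximal monotone operator is metrically convex. The optimal distortion of such a quasi-norm is, up to absolute constants, the square root of the UMD constant. The quasi-norm can be taken to be a norm if and only if $X$ is isomorphic to a Hilbert space. We also show that a reflexive space is UMD exactly when the strong Fitzpatrick inequality holds for the Bregman distance of some continuous convex function on $X\times X^*$ that vanishes at the origin and dominates a positive multiple of the squared norm.

**Keywords:** maximal monotone operators; metric convexity; UMD spaces; twisted bigger conjugate functions; strong Fitzpatrick inequality

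## 1 Introduction

This note determines the Banach spaces $X$ for which the graphs of maximal monotone operators become metrically convex after an equivalent change of norm, or of quasi-norm, on $X\times X^*$. Such a graph is convex in the ordinary sense only when it is affine [2]. In a Hilbert space, however, Minty's theorem [13] makes it isometric to the whole space for a suitable norm on the product. Any two of its points can then be divided in any ratio by a third one.

We show that an equivalent norm with this division property exists only if $X$ is isomorphic to a Hilbert space. An equivalent continuous quasi-norm with the property exists in a much larger class, namely the spaces in which martingale differences are unconditional (UMD spaces), and in no others. This class contains the Lebesgue, Sobolev and Schatten spaces with exponent $1<p<\infty$. If $\beta$ is the UMD constant, the optimal distortion lies between $\sqrt\beta/32$ and $2\sqrt\beta$. For both necessity statements it suffices to test the subdifferential of a single continuous convex function.

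Our starting point is the work of Elias and Martínez-Legaz [8], who replaced the squared norm in the strong Fitzpatrick inequality of [16] by a twisted bigger conjugate function. The associated gap functions are said in [8] to be convex, but the argument requires a convex graph: for the subdifferential of the absolute value on $\mathbb R$ and the Euclidean norm one gets $\frac14\min\{x^2,1\}$. This leads one to ask which convexity the graphs do have. We answer by applying the existence argument of [8] to a twisted bigger conjugate function that depends on the two points to be divided.

The inequality itself has since been refined in [6, 4, 7, 17]. Its sharp constant is known in reflexive spaces [7] and for operators of type (NI) [17], and [7] also contains bounds by Bregman distances on $X$. We show that a version with a Bregman distance on $X\times X^*$, generated by a function of at least quadratic growth, again characterizes the UMD spaces among the reflexive ones.

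The martingale ingredient is not new. Using Burkholder's method [5], Kalton, Konyagin and Veselý [10] proved that a continuous quadratic form is a difference of continuous convex functions exactly when its generating operator is UMD. Our contribution is the passage, in both directions, between this fact and the geometry of monotone graphs.

Section 2 collects the known tools. Section 3 constructs the quasi-norm, and Section 4 proves the converse statements. Section 5 treats the Bregman inequality and its gap functions.

## 2 Preliminaries

Throughout, $X\ne\{0\}$ is a real Banach space and $Z:=X\times X^*$ is normed by $\|(x,x^*)\|^2:=\|x\|^2+\|x^*\|^2$. For $z=(x,x^*)$ and $m=(y,y^*)$ we write
$$q(z):=\langle x,x^*\rangle,\qquad [z,m]:=\langle x,y^*\rangle+\langle y,x^*\rangle .$$
Then
$$q(z+m)=q(z)+[z,m]+q(m),\qquad |q(z)|\le\tfrac12\|z\|^2,\qquad |[z,m]|\le\|z\|\|m\|.$$
When $X$ is reflexive, the form $[\cdot,\cdot]$ identifies $Z$ isometrically with its dual. Conjugates and subdifferentials of functions on $Z$ will refer to this identification, so that $g^*(m)=\sup_z\{[z,m]-g(z)\}$.

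An operator $T:X\rightrightarrows X^*$ is monotone if $q(t-t')\ge0$ for all $t,t'$ in its graph $\operatorname{gph}T$. It is maximal monotone if its graph is maximal with this property. In that case its Fitzpatrick function
$$F_T(z):=q(z)-\inf_{t\in\operatorname{gph}T}q(t-z)$$
is convex and lsc, satisfies $F_T^*\ge F_T\ge q$, and coincides with $q$ exactly on $\operatorname{gph}T$; see [14].

An lsc proper convex function $h$ on $Z$ is a *twisted bigger conjugate function*, or TBC-function [14, Definition 19.14], if
$$-q(z)\le h(z)\le h^*(-z)\qquad(z\in Z).$$

**Theorem 1** (see the proof of [8, Theorem 5]) *Let $X$ be reflexive, $T$ be maximal monotone and $h$ be a real-valued TBC-function. Then $h^*(-t)=-q(t)$ for some $t\in\operatorname{gph}T$.*

**Proof.** The function $h$ is continuous and $F_T+h\ge0$. By Fenchel duality, some $t$ satisfies $F_T^*(t)+h^*(-t)\le0$. Since $F_T^*(t)\ge F_T(t)\ge q(t)$ and $h^*(-t)\ge-q(t)$, all these inequalities are equalities. ■

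Let $r_1,r_2,\dots$ be independent symmetric random signs, and put $r_0:=1$. By a *martingale* we mean a finite sum $M=\sum_{k=0}^N r_kd_k$, where $d_0$ is a constant vector and each $d_k$ is a vector-valued function of $r_1,\dots,r_{k-1}$. Every function of $r_1,\dots,r_N$ has this form. Let $\beta(X)\in[1,+\infty]$ be the least constant such that
$$\mathbb E\Big\|\sum_k\varepsilon_kr_kd_k\Big\|^2\le\beta(X)^2\,\mathbb E\Big\|\sum_kr_kd_k\Big\|^2$$
for all $X$-valued martingales and all signs $\varepsilon_k=\varepsilon_k(r_1,\dots,r_{k-1})$.

The space $X$ is *UMD* if $\beta(X)<+\infty$. The number $\beta(X)$ is the usual UMD constant with exponent $2$. One has $\beta(X^*)=\beta(X)$, and UMD spaces are superreflexive [9, Chapter 4].

The next two propositions are quantitative versions, for the form $q$, of [10, Lemma 2.4 and Theorem 2.12]. We repeat the arguments to keep track of the constants.

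**Proposition 2** *If $\beta:=\beta(X)<+\infty$, there is a continuous function $W:Z\to\mathbb R$ such that $W$ and $W+q$ are convex, $W(\lambda z)=\lambda^2W(z)$ for all real $\lambda$, and*
$$\tfrac\beta2\|z\|^2\le W(z)\le\beta\|z\|^2\qquad(z\in Z).$$

**Proof.** Let $M$ be a $Z$-valued martingale with $d_k=(a_k,a_k^*)$, and let $\varepsilon_k$ be a sign of $q(d_k)$. Since the mixed terms have mean zero,
$$\mathbb E\sum_k|q(d_k)|=\mathbb E\Big\langle\sum_k\varepsilon_kr_ka_k,\sum_kr_ka_k^*\Big\rangle\le\tfrac\beta2\,\mathbb E\|M\|^2. \tag{1}$$
Define
$$W(z):=\inf\Big\{\mathbb E\Big(\beta\|M\|^2-\sum_{k\ge1}|q(d_k)|\Big):\ d_0=z\Big\}. \tag{2}$$
The upper bound comes from the constant martingale. The lower bound follows from (1) and Jensen's inequality, and homogeneity is clear.

Two martingales starting at $z+m$ and $z-m$ can be joined into one with $d_0=z$ and $d_1=m$. Hence
$$W(z)\le\tfrac12\big(W(z+m)+W(z-m)\big)-|q(m)|.$$
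Thus $W$ and $W+q$ are midpoint convex. Being locally bounded, they are convex and continuous. ■

**Proposition 3** *Let $G\neq\{0\}$ be a closed subspace of $X^*$. Suppose that $H:X\times G\to\mathbb R$ satisfies $0\le H\le\kappa\|\cdot\|^2$ and that $H$ and $H+q$ are convex. Then $\beta(G)\le4\kappa$.*

**Proof.** After averaging $H(z)$ and $H(-z)$, we may assume that $H$ is even. The two convexity assumptions give
$$\tfrac12\big(H(w+m)+H(w-m)\big)-H(w)\ge\max\{0,-q(m)\}. \tag{3}$$
Add these inequalities along an $(X\times G)$-valued martingale $M$, taking $w=0$ for the term $d_0$. This yields
$$\mathbb E\sum_k\max\{0,-q(d_k)\}\le\kappa\,\mathbb E\|M\|^2.$$
Repeating the argument with the second component of $M$ negated, we obtain $\mathbb E\sum_k|q(d_k)|\le2\kappa\,\mathbb E\|M\|^2$.

Now let $P=\sum r_ka_k$ and $P^*=\sum r_ka_k^*$ take values in $X$ and $G$, with $L^2$ norms at most $1$. Then
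$$\mathbb E\Big\langle P,\sum_k\varepsilon_kr_ka_k^*\Big\rangle=\mathbb E\sum_k\varepsilon_k\langle a_k,a_k^*\rangle\le4\kappa .$$
Taking the supremum over $P$ finishes the proof. ■

We shall also need two classical theorems.

**Theorem 4** (a) (Stegall [15]) *Let $C$ be a nonempty closed bounded convex subset of a reflexive space, and let $\varphi:C\to\mathbb R$ be bounded and continuous. There are continuous linear functionals $\ell$ of arbitrarily small norm such that $\varphi+\ell$ attains its maximum on $C$.*

(b) (Kwapień [11]) *A Banach space is isomorphic to a Hilbert space if and only if it has type $2$ and cotype $2$. In particular, this holds whenever it holds for all its closed separable subspaces.*

## 3 Main result

**Definition 5** An *equivalent quasi-norm* on $Z$ is a continuous function $L$ such that $L(\lambda z)=|\lambda|L(z)$ for all real $\lambda$, and $c\|\cdot\|\le L\le C\|\cdot\|$ for some $c,C>0$. The least possible ratio $C/c$ is its *distortion*.

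A set $S\subset Z$ is *metrically convex* for $L$ if, for all $t_0,t_1\in S$ and $\theta\in[0,1]$, some $t\in S$ satisfies
$$L(t-t_0)\le\theta L(t_1-t_0),\qquad L(t_1-t)\le(1-\theta)L(t_1-t_0).$$
It has *approximate midpoints* for $L$ if, for all $t_0,t_1\in S$ and $\lambda>\frac12L(t_1-t_0)$, some $t\in S$ satisfies $L(t-t_0)<\lambda$ and $L(t_1-t)<\lambda$.

The first property implies the second. When $L$ is a norm and $S$ is closed, they mean that $S$ is a geodesic space and a length space, respectively.

**Example 6** Let $X$ be a Hilbert space, identified with its dual, and let
$$L(x,x^*):=\max\{\|x+x^*\|,\|x-x^*\|\}.$$
Where $q\ge0$, the maximum equals its first entry. By Minty's theorem [13], the map $(x,x^*)\mapsto x+x^*$ is therefore an isometry of every maximal monotone graph onto $X$. So all these graphs are metrically convex for $L$.

In other spaces we shall find the intermediate points by means of the following consequence of Theorem 1. The minimality argument in its proof is due to Martínez-Legaz and Svaiter [12].

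**Proposition 7** *Let $X$ be reflexive, and let $g:Z\to\mathbb R$ be convex and continuous, with $-q\le g^*<+\infty$. Then the graph of every maximal monotone operator contains a point $t$ with $g(t)+q(t)\le0$.*

**Proof.** Consider the convex functions $h$ satisfying $-q(z)\le h(z)\le g^*(-z)$ for all $z$. This family is nonempty and contains the pointwise infimum of each of its chains, so it has a minimal element $h$. Since $g^*$ is continuous, so is $h$.

We claim that $h$ is a TBC-function. Fix $z$ with $h^*(-z)<+\infty$, and put $c:=\max\{h^*(-z),-q(z)\}$. For $y\in Z$ and $\lambda\in[0,1]$, the inequality $h(y)+c\ge-[y,z]$ gives
$$\begin{aligned}(1-\lambda)h(y)+\lambda c&=(1-\lambda)^2h(y)+\lambda(1-\lambda)(h(y)+c)+\lambda^2c\\&\ge-q\big((1-\lambda)y+\lambda z\big).\end{aligned}$$
Thus the largest convex minorant of $h$ whose value at $z$ is at most $c$ still belongs to the family. By minimality, $h(z)\le c$.

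If $h^*(-z)<-q(z)$, it follows that $h(z)=-q(z)$. But then $h^*(-z)\ge-[z,z]-h(z)=-q(z)$, a contradiction. Hence $c=h^*(-z)$, which proves the claim.

Let $t$ be given by Theorem 1. From $h\le g^*(-\,\cdot)$ we get $g(t)=g^{**}(t)\le h^*(-t)=-q(t)$. ■

For the rest of this section, $X$ is UMD, $W$ is the function of Proposition 2, and $V:=W^*$. The function $V$ is convex and continuous, $V(\lambda z)=\lambda^2V(z)$ for real $\lambda$, and
$$\tfrac1{4\beta}\|z\|^2\le V(z)\le\tfrac1{2\beta}\|z\|^2. \tag{4}$$

**Lemma 8** *Let $v,\mu\in Z$, $\alpha\in[0,1]$ and $\bar\alpha:=1-\alpha$. Then*
$$\inf_{t\in Z}\big\{\alpha V(t)+\bar\alpha V(v-t)-[t-\bar\alpha v,\mu]\big\}\le\alpha\bar\alpha V(v)+q(\mu).$$

**Proof.** For $\alpha\in\{0,1\}$ the infimum is $-W(\mu)$, which is at most $q(\mu)$.

Let $0<\alpha<1$. By (4) and reflexivity, the infimum is attained at some $t$. There exist $a\in\partial V(t)$ and $b\in\partial V(v-t)$ with $\alpha a-\bar\alpha b=\mu$. Substituting $V(t)=[t,a]-W(a)$ and $V(v-t)=[v-t,b]-W(b)$, we find that the infimum equals
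$$\alpha\bar\alpha[v,a+b]-\alpha W(a)-\bar\alpha W(b). \tag{5}$$
The point $a+b$ is the convex combination of $a/\bar\alpha$ and $b/\alpha$ with weights $\bar\alpha$ and $\alpha$. These two points differ by $\mu/(\alpha\bar\alpha)$. The convexity of $W+q$ and homogeneity therefore give
$$\alpha\bar\alpha W(a+b)\le\alpha W(a)+\bar\alpha W(b)+q(\mu).$$
Hence (5) is at most
$$\alpha\bar\alpha\big([v,a+b]-W(a+b)\big)+q(\mu)\le\alpha\bar\alpha V(v)+q(\mu).\qquad ■$$

**Theorem 9** *Let $X$ be a UMD space. Then*
$$L:=\big(V+|q|\big)^{1/2}$$
*is an equivalent quasi-norm of distortion at most $2\sqrt{\beta(X)}$, and the graph of every maximal monotone operator $T:X\rightrightarrows X^*$ is metrically convex for $L$.*

**Proof.** By (4), we have $\|z\|/(2\sqrt\beta)\le L(z)\le\|z\|$, which gives the first assertion.

Let $t_0,t_1\in\operatorname{gph}T$ and $\theta\in[0,1]$. After translating the graph, we may assume that $t_0=0$. Write $v:=t_1$ and $U:=V+q$. By monotonicity, $U(v)\ge0$. Define
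$$\begin{aligned}g_1(t)&:=V(t)-\theta^2U(v),\\ g_0(t)&:=V(v-t)+q(v)-[v,t]-(1-\theta)^2U(v),\end{aligned}$$
and $g:=\max\{g_0,g_1\}$. Then $g$ is convex and continuous, $g^*$ is finite by (4), and
$$g(t)+q(t)=\max\big\{U(t)-\theta^2U(v),\ U(v-t)-(1-\theta)^2U(v)\big\}. \tag{6}$$

We check that $g^*\ge-q$. Fix $m\in Z$. By the minimax theorem for two convex functions, there is $\alpha\in[0,1]$ such that
$$-g^*(m)=\inf_t\big\{\alpha g_1(t)+\bar\alpha g_0(t)-[t,m]\big\}.$$
Observe that
$$\alpha\theta^2+\bar\alpha(1-\theta)^2=\alpha\bar\alpha+(\theta-\bar\alpha)^2\ge\alpha\bar\alpha .$$
Using $U(v)\ge0$, and then Lemma 8 with $\mu:=m+\bar\alpha v$, we obtain
$$\begin{aligned}-g^*(m)&\le\inf_t\big\{\alpha V(t)+\bar\alpha V(v-t)-[t,\mu]\big\}+\bar\alpha^2q(v)-\alpha\bar\alpha V(v)\\&\le q(\mu)-\bar\alpha[v,\mu]+\bar\alpha^2q(v)=q(m).\end{aligned}$$

Proposition 7 now provides $t\in\operatorname{gph}T$ at which (6) is nonpositive. By monotonicity, $q$ is nonnegative at $t$, $v-t$ and $v$. Thus $U=L^2$ at these three points, and $t$ has the required properties. ■

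## 4 The converse statements

Call a pair of points $v=(a,a^*)$ and $m=(b,b^*)$ *admissible* if
$$q(v)>0\quad\text{and}\quad|\langle b,a^*\rangle|+|\langle a,b^*\rangle|<q(v)+q(m).$$
This is an open condition, unchanged when $m$ is replaced by $-m$. The sum of the two absolute values is at most $\|v\|\|m\|$.

We first build a subdifferential whose graph contains small copies of many triples $\{-v,m,v\}$.

**Lemma 10** *Let $G\ne\{0\}$ be a closed subspace of $X^*$ with a countable dense subset $G_0$. There is a continuous convex function $f:X\to\mathbb R$ with $\operatorname{gph}\partial f\subset X\times G$ and the following property. For each admissible pair $v,m\in X\times G_0$, there are $u\in X\times G$ and $\delta>0$ such that $u-\delta v$, $u+\delta m$ and $u+\delta v$ belong to $\operatorname{gph}\partial f$.*

**Proof.** Choose $e\in X$ and $e^*\in G$ with $\langle e,e^*\rangle=1$. Let $(a_j^*,b_j^*,c_j)_{j\ge1}$ list every element of $G_0\times G_0\times\mathbb Q$ infinitely often. Put
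$$\phi_j(y):=\max\{|\langle y,a_j^*\rangle|-c_j,\ \langle y,b_j^*\rangle\},\qquad\psi_j(x):=\delta_j^2\,\phi_j\Big(\frac{x-je}{\delta_j}\Big),$$
where $\delta_j\in(0,1/j]$ is so small that
$$|\psi_j(x)|\le\frac{1+\|x-je\|}{16+4\|e\|}\qquad(x\in X).$$
Let $\ell_j(x):=j\langle x,e^*\rangle-j^2/2$ and $f:=\sup_j(\ell_j+\psi_j)$.

On each bounded set, $\ell_j+\psi_j\to-\infty$ uniformly. So $f$ is there a maximum of finitely many continuous affine functions with slopes in $G$. Hence $f$ is convex and continuous, and its subgradients lie in $G$.

Suppose that $x=je+y$, with $\|y\|\le1$ and $|\langle y,e^*\rangle|\le\frac14$. For $i\ne j$,
$$\ell_j(x)-\ell_i(x)=\tfrac12(j-i)^2+(j-i)\langle y,e^*\rangle\ge\tfrac14|j-i|\ge|\psi_j(x)|+|\psi_i(x)|.$$
Therefore $f(x)=\ell_j(x)+\psi_j(x)$, and consequently
$$je^*+\delta_j\,\partial\phi_j(y/\delta_j)\subset\partial f(je+y). \tag{7}$$

Given an admissible pair in $X\times G_0$, choose a rational $c$ with
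$$|\langle b,a^*\rangle|-q(m)<c<q(v)-|\langle a,b^*\rangle|.$$
If $(a_j^*,b_j^*,c_j)=(a^*,b^*,c)$, then $\pm a^*\in\partial\phi_j(\pm a)$ and $b^*\in\partial\phi_j(b)$. For a large such $j$, inclusion (7) applies to $y=\pm\delta_ja$ and $y=\delta_jb$. Take $u:=(je,je^*)$ and $\delta:=\delta_j$. ■

**Theorem 11** *Every Banach space $X$ carries a continuous convex function $f$ with the following property. If $\operatorname{gph}\partial f$ has approximate midpoints for an equivalent quasi-norm $L$ of distortion $K$, then:*

(i) $\beta(X)\le1024K^2$;

(ii) *if $L$ is a norm, $X$ is isomorphic to a Hilbert space.*

**Proof.** Choose a nonzero closed separable subspace $G\subset X^*$ with $\beta(G)=\beta(X^*)$. This is possible because each martingale takes finitely many values. By Theorem 4(b), after enlarging $G$ we may assume that $G$ is isomorphic to a Hilbert space only if $X^*$ is. Let $f$ be given by Lemma 10, and write $Z_G:=X\times G$.

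Let $L$ be as in the statement, normalized so that $L\le\|\cdot\|\le KL$. The set $B:=\{z\in Z_G:L(z)<1\}$ is symmetric and open in $Z_G$. It contains the open unit ball of $Z_G$ and lies in the ball of radius $K$. In particular, $s:=\sup_Bq\ge\frac12$.

*Step 1: a splitting property.* For every admissible pair with $v\in\overline B$ and $m\in Z_G$, there are sequences $v_j,n_j$ in $Z_G$ such that
$$v_j\to v,\qquad v_j\pm n_j\in B,\qquad\liminf_j q(n_j+m)\ge0. \tag{8}$$

To see this, choose admissible pairs $v_j,m_j\in X\times G_0$ with $v_j\in B$, $v_j\to v$ and $m_j\to-m$. Fix $j$ and take $u,\delta$ from Lemma 10. Since $\delta>\frac12L(2\delta v_j)$, the points $u\pm\delta v_j$ have an approximate midpoint $u+\delta n_j\in\operatorname{gph}\partial f$ with $v_j\pm n_j\in B$. Comparing it with $u+\delta m_j$, monotonicity gives $q(n_j-m_j)\ge0$. As $\|n_j\|\le K$, property (8) follows.

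*Step 2: a convex function built from $B$.* Define
$$A(w):=\sup_{v\in B}\{q(v)+[v,w]\}-s\qquad(w\in Z_G).$$
This function is convex and continuous. By the symmetry of $B$, it satisfies $0\le A(w)\le K\|w\|$. We claim that $A+q$ is convex on the ball of radius $\rho:=1/(8K)$.

Let $\|w\|,\|m\|\le\rho$ and $0<\eta<\frac18$. Pick $v\in B$ with $q(v)+[v,w]-s>A(w)-\eta$. Then $q(v)>\frac14$, while $\|v\|\|m\|\le\frac18$ and $|q(m)|\le\frac1{128}$. So the pair $v,m$ is admissible.

With the sequences in (8), we test $A(w\pm m)$ at $v_j\pm n_j$ and get
$$\tfrac12\big(A(w+m)+A(w-m)\big)\ge q(v_j)+[v_j,w]-s+q(n_j+m)-q(m).$$
Letting $j\to\infty$ and then $\eta\to0$, we see that the left side is at least $A(w)-q(m)$. Thus $A+q$ is midpoint convex on the ball, and the claim follows by continuity.

*Step 3: proof of* (i). We pass from the ball to the whole space; compare [10, Proposition 2.15]. The function
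$$\hat A(w):=\max\{0,\ A(w)+K\|w\|-K\rho/4\}$$
is convex, is at most $2K\|w\|$, and vanishes for $\|w\|\le\rho/8$. For $\|w\|\ge\rho/4$ the maximum equals its second entry. Hence $\hat A+q$ is locally convex in the shell $\rho/4<\|w\|<\rho$. Put
$$H(w):=\sum_{j\in\mathbb Z}4^j\hat A(2^{-j}w).$$
Only indices with $2^j<64K\|w\|$ contribute, and each term is at most $2K\,2^j\|w\|$. Thus $0\le H\le256K^2\|\cdot\|^2$, and $H$ is convex and continuous.

For $w\ne0$, choose $j$ so that $2^{-j}w$ lies in the shell. The function $H+q$ is the sum of $4^j(\hat A+q)(2^{-j}\,\cdot)$ and a convex function, so it is convex near $w$. It is therefore convex on every segment that misses the origin. By continuity, and since $\dim Z_G\ge2$, it is convex on $Z_G$. Proposition 3 gives $\beta(X)=\beta(G)\le1024K^2$.

*Step 4: a seminorm that controls $-q$.* From now on $L$ is a norm. By (i), $X$ is reflexive, so the convex set $\overline B$ is weakly compact. By Theorem 4(a), there is a functional $\ell$ such that $q+\ell$ attains its maximum on $\overline B$ at a point $v=(a,a^*)$ with $q(v)>0$. The set
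$$D:=\{n\in Z_G:v\pm n\in\overline B\}$$
is symmetric and convex, and it lies in the ball of radius $K$. Averaging $q+\ell$ at $v\pm n$ shows that $q\le0$ on $D$, hence on its linear span $\Lambda$. Define
$$\sigma(m):=\sup_{n\in D}[n,m],\qquad Y:=\{(b,b^*)\in Z_G:\langle b,a^*\rangle=\langle a,b^*\rangle=0\}.$$

Let $m\in Y$ satisfy $q(m)=-q(v)/2$. The pair $v,m$ is admissible, and the sequences in (8) satisfy
$$q(n_j)\le(q+\ell)(v)-(q+\ell)(v_j)\to0.$$
Consequently $\liminf_j[n_j,m]\ge-q(m)$. Every weak cluster point of $(n_j)$ belongs to $D$, so $\sigma(m)\ge q(v)/2$. By homogeneity,
$$-q(m)\le2\sigma(m)^2/q(v)\qquad(m\in Y).$$

An arbitrary $m=(b,b^*)\in Z_G$ can be written as $m'+(\lambda a,\lambda'a^*)$, where $m'\in Y$, $\lambda=\langle b,a^*\rangle/q(v)$ and $\lambda'=\langle a,b^*\rangle/q(v)$. One has $q(m)=q(m')+\lambda\lambda'q(v)$. Therefore the seminorm
$$p(m):=\sigma(m)+|\langle b,a^*\rangle|+|\langle a,b^*\rangle|\le2K\|m\|$$
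satisfies $-q\le C_1p^2$ on $Z_G$ for some constant $C_1$.

It follows that there is a constant $C_2$ with
$$[z,m]\le C_2\,p(z)\|m\|\qquad\text{whenever }z,m\in Z_G\text{ and }q(z)\le0. \tag{9}$$
Indeed, if $\|m\|\le1$ and $\lambda>p(z)$, then
$$\lambda[z,m]=q(z)+\lambda^2q(m)-q(z-\lambda m)\le\lambda^2\big(\tfrac12+C_1(1+2K)^2\big).$$

*Step 5: proof of* (ii). On $\Lambda$, the form $-\frac12[\cdot,\cdot]$ is a semi-inner product, with seminorm $|n|:=\sqrt{-q(n)}\le\|n\|$. For $n\in\Lambda\cap Y$, the Cauchy–Schwarz inequality gives $p(n)=\sigma(n)\le2K|n|$. By (9),
$$[n,m]\le2KC_2|n|\|m\|\qquad(n\in\Lambda\cap Y,\ m\in Z_G).$$
Thus $Rm:=[\cdot,m]$ defines a bounded linear operator from $Z_G$ into the dual of $(\Lambda\cap Y,|\cdot|)$, which is a Hilbert space.

Choose a basis $(e_i)$, with at most two elements, of a complement of $\Lambda\cap Y$ in $\Lambda$. Write $n\in D$ as $n'+\sum\lambda_ie_i$ with $n'\in\Lambda\cap Y$. The $\lambda_i$ are linear combinations of the two functionals defining $Y$. Hence they, and also $|n'|$, remain bounded as $n$ ranges over $D$. This shows that $p\le C_3\tau$ for some constant $C_3$, where
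$$\tau(m)^2:=\|Rm\|^2+\sum_i[e_i,m]^2+\langle b,a^*\rangle^2+\langle a,b^*\rangle^2 .$$
The seminorm $\tau$ is continuous and satisfies the parallelogram law.

Finally, apply (9) to $z=(0,x^*)$ with $x^*\in G$ and to $m=(x,0)$ with $\|x\|\le1$. We get $\|x^*\|\le C_2C_3\,\tau(0,x^*)$. So $\tau(0,\cdot)$ is an equivalent Hilbertian norm on $G$. By the choice of $G$, the space $X^*$ is isomorphic to a Hilbert space, and hence so is $X$. ■

Subdifferentials of continuous convex functions are maximal monotone. Theorems 9 and 11, together with Example 6, therefore give the two characterizations.

**Corollary 12** *For a Banach space $X$, the following are equivalent:*

(i) *$X$ is UMD.*

(ii) *There is an equivalent quasi-norm on $X\times X^*$ for which every maximal monotone graph is metrically convex.*

(iii) *For each continuous convex $f:X\to\mathbb R$, the set $\operatorname{gph}\partial f$ has approximate midpoints for some equivalent quasi-norm.*

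*In this case the infimum of the distortions in* (ii) *lies between $\frac1{32}\sqrt{\beta(X)}$ and $2\sqrt{\beta(X)}$.*

**Corollary 13** *For a Banach space $X$, the following are equivalent:*

(i) *$X$ is isomorphic to a Hilbert space.*

(ii) *There is an equivalent norm on $X\times X^*$ in which every maximal monotone graph is a geodesic space.*

(iii) *For each continuous convex $f:X\to\mathbb R$, the set $\operatorname{gph}\partial f$ is a length space in some equivalent norm on $X\times X^*$.*

## 5 A Bregman form of the strong Fitzpatrick inequality

In this section $X$ is reflexive. For a continuous convex function $V:Z\to\mathbb R$ and $w\in\partial V(z)$, consider the Bregman distance
$$D_V(t,z;w):=V(t)-V(z)-[t-z,w].$$
We ask whether
$$F_T(z)-q(z)\ge\inf_{t\in\operatorname{gph}T}D_V(t,z;w) \tag{10}$$
holds for all maximal monotone $T$, all $z\in Z$ and all $w\in\partial V(z)$. In a Hilbert space, the choice $V=\frac12\|\cdot\|^2$ turns (10) into the strong Fitzpatrick inequality with its sharp constant.

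**Theorem 14** *A reflexive space $X$ is UMD if and only if (10) holds, for all $T$, $z$ and $w$, with some continuous convex $V$ such that $V(0)=0$ and $V\ge c\|\cdot\|^2$ for some $c>0$. In that case one can take $c=1/(4\beta(X))$, and necessarily $c\le1/\beta(X)$.*

**Proof.** Let $X$ be UMD, and let $V=W^*$ be as in Section 3. Given $w\in\partial V(z)$, put $g(n):=D_V(z+n,z;w)$. Then
$$g^*(m)=W(w+m)-W(w)-[z,m].$$
Since $z\in\partial W(w)$, $q$ is differentiable and $W+q$ is convex, we have $z+w\in\partial(W+q)(w)$. This says precisely that $g^*\ge-q$. Proposition 7, applied to $\operatorname{gph}T-z$, gives $t\in\operatorname{gph}T$ with
$$D_V(t,z;w)\le-q(t-z)\le F_T(z)-q(z).$$
The value of $c$ comes from (4).

Conversely, let $V$ be as in the statement and put $W:=V^*$, so that $0\le W\le\|\cdot\|^2/(4c)$. Take $w\in Z$, $z\in\partial W(w)$, and $m=(b,b^*)$ with $q(m)<0$. The operator
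$$Sx:=-\frac{\langle x,b^*\rangle}{q(m)}\,b^*$$
is linear, continuous and monotone, hence maximal monotone. Moreover, $[\cdot,m]$ vanishes on its graph.

Define $T$ by $\operatorname{gph}T:=z-m+\operatorname{gph}S$. Then $F_T(z)-q(z)=-q(m)$, and every $t\in\operatorname{gph}T$ satisfies $[t,m]=[z,m]-2q(m)$. By the Fenchel–Young inequality,
$$D_V(t,z;w)=V(t)+W(w)-[t,w]\ge[z,m]-2q(m)+W(w)-W(w+m).$$
So (10) implies
$$W(w+m)-W(w)-[z,m]\ge-q(m).$$
This inequality is automatic when $q(m)\ge0$. Hence $W+q$ has a subgradient at every point and is convex. Proposition 3 yields $\beta(X)=\beta(X^*)\le1/c$. ■

**Remark:** Unless $X$ is isomorphic to a Hilbert space, the function $V$ in Theorem 14 cannot be a sum of a function of $x$ and a function of $x^*$. Otherwise $W(x,x^*)=W_1(x)+W_2(x^*)$, with $0\le W_i\le\kappa\|\cdot\|^2$ and $\kappa=1/(4c)$. Inequality (3) for $W$ at $w=(x,0)$ then gives
$$\tfrac12\big(W_1(x+b)+W_1(x-b)\big)-W_1(x)\ge\sup_{b^*}\big\{-\langle b,b^*\rangle-\kappa\|b^*\|^2\big\}=\frac{\|b\|^2}{4\kappa}.$$
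Hence $\mathbb E\sum\|d_k\|^2\le4\kappa^2\,\mathbb E\|M\|^2$ for all $X$-valued martingales starting at $0$, and likewise in $X^*$. The first estimate shows that $X$ has cotype $2$, and the second shows by duality that it has type $2$. Theorem 4(b) applies. □

Inequality (10) produces gap functions for the inclusion $0\in T(x)$, that is, nonnegative functions whose zeros are exactly the solutions. Like those of [8], they lie below the gap function $F_T(\cdot,0)$ of Borwein and Dutta [3].

**Corollary 15** *If $X$ is UMD, a function $V$ as in Theorem 14 can be chosen with the following property. For every maximal monotone $T$ and every selection $w_x\in\partial V(x,0)$, the function*
$$\varphi(x):=\inf_{t\in\operatorname{gph}T}D_V\big(t,(x,0);w_x\big)$$
*is a real-valued gap function, and $\varphi\le F_T(\cdot,0)$.*

**Proof.** Since $Z$ is superreflexive, it has an equivalent uniformly smooth norm $\nu$ with $\nu^2\ge\beta\|\cdot\|^2$. Use $\nu(M)^2$ instead of $\beta\|M\|^2$ in (2). As before, $W$ and $W+q$ are convex, and $\frac12\nu^2\le W\le\nu^2$. The first part of the proof of Theorem 14 gives (10) for $V:=W^*$, and thus $0\le\varphi\le F_T(\cdot,0)$. In particular, $\varphi$ vanishes at every solution.

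By (1), the infimum defining $W(w)$ may be restricted to martingales with $\mathbb E\,\nu(M)^2\le2\nu(w)^2$. Testing $W(w\pm m)$ with $M\pm m$, we get
$$W(w+m)+W(w-m)-2W(w)\le\sup_M\mathbb E\big(\nu(M+m)^2+\nu(M-m)^2-2\nu(M)^2\big),$$
where the supremum runs over these martingales. The right side is $o(\|m\|)$, because $L^2$ with values in $(Z,\nu)$ is uniformly smooth. So $W$ is Fréchet differentiable.

By [1], every minimizing sequence of $V-[\cdot,w]$ then converges to $\nabla W(w)$. If $\varphi(x)=0$, some sequence in $\operatorname{gph}T$ therefore converges to $(x,0)$. Since the graph is closed, $0\in T(x)$. ■
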